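# Exact Complexity of Homogeneous Potential-Based Flows: Passive and Active Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a homogeneous potential network of order $r$, the potential drop along a line is proportional to the signed $r$-th power of its flow. For every fixed rational $r>0$ with $r\neq1$, which includes the usual models of gas and water networks, we determine the complexity of deciding feasibility exactly. For passive networks, the problem is polynomial-time Turing equivalent to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. For networks with switches, it is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. Both lower bounds hold with one source, one sink, and identical lines. Comparing the effective resistances of two passive networks is also equivalent to PosSLP. The upper bounds rest on a new algorithm for passive networks with $m$ arcs. With unit-cost arithmetic and roots, it reaches relative energy error $\varepsilon$ after solving $m^{O(1)}+O(m\log\log(1/\varepsilon))$ linear systems, regardless of the resistances and of whether some flows vanish.

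*Key words and phrases.* Potential-based flows, Effective resistance, $p$-norm flows, PosSLP, Unit-cost arithmetic.

## 1. Introduction

This paper is about exact computation with *potential-based flows*, the standard stationary model of gas, water, and DC power networks. The flow on each line is tied to the potentials at its ends by a power law of some order $r$. For DC power, $r=1$ and the flow solves a linear system. For gas and water, the law is nonlinear and the flow is in general irrational.

It has long been known that the flow in a *passive* network, i.e., one without switches, minimizes a strictly convex energy; see Collins et al. [6] and Maugis [13]. Groß, Pfetsch, Schewe, Schmidt, and Skutella [9] set out to separate the easy from the hard cases. They show that a passive network with one source and one sink behaves like a single line, and they deduce that its feasibility and maximum flow problems can be solved efficiently. With switches, both problems are NP-hard.

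The positive result comes with a proviso. The authors of [9] work with Turing machines, mention real-number machines as an alternative, and allow an error in the evaluation of roots. This leaves the complexity of the problems as stated open in both models. Can one decide in polynomial time whether a passive gas network respects its bounds? Is the problem with switches in NP?

We show that these questions are equivalent to the corresponding questions about PosSLP, which captures polynomial time with unit-cost arithmetic [2]. The table gives the complexity of exact feasibility. Its last column is new.

| | $r=1$ | fixed rational $r\ne1$ |
|---|---|---|
| passive networks | in P | Turing equivalent to PosSLP |
| networks with switches | NP-complete | $\mathrm{NP}^{\mathrm{PosSLP}}$-complete |

Section 2 describes the model and earlier work. In Section 3, we give an algorithm for passive networks whose iteration count is doubly logarithmic in the accuracy and independent of the data. Newton's method alone does not give such a bound, since the power law is singular at zero flow. In Section 4, we use the algorithm to decide feasibility exactly with polynomially many arithmetic operations. Section 5 proves the converse: for every $r\neq1$, a network of identical lines with one source and one sink can evaluate the sign of an arbitrary arithmetic circuit. Section 6 treats switches.

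Thus, for rational $r\neq1$, the passive case is exactly solvable in polynomial time with unit-cost arithmetic, and it is as hard as every decision problem with this property. The lower bounds concern exact constraints. They do not apply when small violations of the bounds are tolerated.

## 2. Basic Model

### 2.1. Potential Networks

We use the model of [9]. Fix $r>0$ and let
$$\psi(x)=\operatorname{sgn}(x)|x|^r,\qquad p=1+r,\qquad q=1+1/r .$$
Gas networks have $r=2$ and water networks have $r=1.852$. Constants may depend on $r$ throughout.

A *potential network* is a directed graph $G=(V,A)$ with $m$ arcs, each of which is a *line* or a *switch*. Nodes carry potentials $\pi_v$, and arcs carry flows $x_a$ of either sign. A line $a=(u,v)$ has a resistance $\beta_a>0$ and imposes
$$\pi_u-\pi_v=\beta_a\,\psi(x_a). \tag{1}$$
A switch $a=(u,v)$ is either *on*, which imposes $\pi_u=\pi_v$, or *off*, which imposes $x_a=0$. A network with switches is called *active*.

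For balances $b\in\mathbb R^V$ with sum zero, a *$b$-flow* has net outflow $b_v$ at every node $v$. An *$s$-$t$-flow of value* $\lambda\in\mathbb R$ is a $b$-flow with $b_s=-b_t=\lambda$ and $b_v=0$ elsewhere. A flow, together with potentials and switch states, is *potential-based* if it satisfies the conditions of all arcs. It is *feasible* if it also satisfies given bounds $x_a\in[\underline x_a,\overline x_a]$ and $\pi_v\in[\underline\pi_v,\overline\pi_v]$.

**Theorem 2.1** ([6, 13]; see [9, Section 3]). *In a connected passive network, the potential-based $b$-flow exists and is unique up to a common shift of the potentials. It is the $b$-flow of minimum energy $\sum_a\beta_a|x_a|^p/p$.*

Let $(x^*,\pi^*)$ be the potential-based $s$-$t$-flow of value $1$. Up to a shift, the one of value $\lambda$ is $(\lambda x^*,\psi(\lambda)\pi^*)$. The *effective resistance* $\beta_{st}=\pi^*_s-\pi^*_t$ is the resistance of the single line that replaces the network in [9, Theorem 3.6].

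### 2.2. Models of Computation

An *arithmetic machine* is a real RAM with constants $0$ and $1$ that performs $+,-,\times,\div$ and sign tests at unit cost. It has no rounding operation. A *root machine* can also take $k$-th roots of nonnegative numbers, for $k$ in a fixed finite set. For rational $r$, such a machine evaluates $\psi$ and $\psi^{-1}$ exactly.

A *straight-line program* starts from $v_0=1$ and computes each further value as the sum, difference, or product of two earlier ones.

> PosSLP
> **Input:** A straight-line program.
> **Problem:** Is its last value positive?

**Theorem 2.2** (Allender et al. [2]). *A set of binary strings can be decided in polynomial time by an arithmetic machine if and only if it belongs to $\mathrm P^{\mathrm{PosSLP}}$.*

PosSLP lies in the counting hierarchy [2]. To our knowledge, it is not known to lie in NP.

We also need a standard consequence of effective quantifier elimination [3, Chapter 14] and Cauchy's bound on the roots of a polynomial.

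**Lemma 2.3.** *Let $\gamma$ be the only real number that satisfies an existential formula over the reals of encoding length $N$, whose polynomials have integer coefficients and bounded degree. Then $\gamma=0$ or $2^{-2^{O(N)}}\le|\gamma|\le2^{2^{O(N)}}$.*

### 2.3. Algorithmic Problems

All numbers in the following problems are rational and encoded in binary. The first two problems are those of [9], with the second in its decision form.

> $s$-$t$-FlowFeasibility
> **Input:** A potential network with bounds and nodes $s\ne t$.
> **Problem:** Does it have a feasible potential-based $s$-$t$-flow?

> $s$-$t$-MaxFlow
> **Input:** The same data and a number $\lambda_0$.
> **Problem:** Does it have such a flow of value at least $\lambda_0$?

> ResistanceComparison
> **Input:** Connected passive networks $G_1,G_2$, each with nodes $s\neq t$.
> **Problem:** Is $\beta_{st}(G_1)<\beta_{st}(G_2)$?

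### 2.4. Known Results

NP-hardness in the presence of switches was shown by Lehmann et al. [12] for DC networks; see [9, Section 2.4] for gas networks and [15] for a recent survey. For passive networks, Labbé et al. [11] decide the feasibility of bookings on a single cycle in polynomial time by methods of real algebraic geometry. Klimm et al. [10] study effective resistances and the limits of network reduction.

Two bounds on the exact passive problems are immediate. They belong to the existential theory of the reals. For $r=2$ they also contain the comparison of sums of square roots, because parallel lines satisfy $\beta_{st}^{-1/2}=\sum_a\beta_a^{-1/2}$. Meiburg [14] shows that the existential theory of the reals lies in the counting hierarchy. He also places sign tests for circuits with nested inverses of series/parallel rational functions in $\mathrm P^{\mathrm{PosSLP}}$. We know of no earlier $\mathrm P^{\mathrm{PosSLP}}$ upper bound or PosSLP lower bound for general nonlinear potential networks.

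The energy can be minimized approximately by the methods of Bubeck et al. [4], Adil et al. [1], and Chen et al. [5]. These have a much better dependence on $m$ than our algorithm. Their guaranteed convergence is linear, however, and exact decisions can require exponentially many digits (Remark 5.5). Végh [18] gives a strongly polynomial framework for separable convex flows. It assumes an oracle for uncapacitated subproblems, which in our setting are the problem itself.

Several of our tools come from this literature. Lemmas 3.2 and 3.3 are versions of the estimates behind iterative refinement [1, 4]. Alternating short steps with jumps over uneventful scales is inspired by Vavasis and Ye [17]. Combining fast convergence with a separation bound follows [2, 7]. Reductions from PosSLP that use squaring gates, or a common scale factor in each layer of a circuit, appear in [8, 16]. The main new ingredients are the long step of Lemma 3.4 and the network of Section 5.

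## 3. Passive Networks: Doubly Logarithmic Convergence

In this section, we prove the following result.

**Theorem 3.1.** *Fix a rational $r>0$. Consider a connected passive network with $m\ge2$ arcs, arbitrary real resistances $\beta_a>0$, real balances $b$, and $\varepsilon\in(0,1/4]$. A root machine can compute a $b$-flow whose energy is at most $1+\varepsilon$ times the minimum in*
$$m^{O(1)}+O\big(m\log\log(1/\varepsilon)\big)$$
*iterations. Each iteration consists of solving one weighted Laplacian system and $O(m)$ further operations. For $r\ge1$, the first term is $O(m^2\log m)$.*

After multiplying coordinate $a$ by $\beta_a^{1/p}$, the task is to minimize
$$f(x)=\sum_a|x_a|^p/p$$
over an affine subspace $X\subseteq\mathbb R^m$ with direction space $X_0$. The minimizer $x^*$ is characterized by $\omega^*:=\psi(x^*)\in X_0^\perp$, where $\psi$ acts on each coordinate. Minimizing a separable strictly convex quadratic over $X$ or $X_0$ amounts to one Laplacian system.

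We write $\lesssim$ and $\asymp$ for inequalities and equalities up to positive factors that depend only on $r$. We put $\|d\|_w^2=\sum_aw_ad_a^2$. Let
$$D_p(u,v)=\frac{|u|^p}{p}-\frac{|v|^p}{p}-\operatorname{sgn}(v)|v|^{p-1}(u-v),$$
and define $D_q$ in the same way. For $x\in X$ and $\omega\in X_0^\perp$, orthogonality gives
$$f(x)-f(x^*)=\sum_aD_p(x_a,x_a^*) \tag{2}$$
and
$$\operatorname{gap}(x,\omega):=\sum_a\Big(\frac{|x_a|^p}{p}+\frac{|\omega_a|^q}{q}-x_a\omega_a\Big)=\sum_a\big(D_p(x_a,x_a^*)+D_q(\omega_a,\omega_a^*)\big). \tag{3}$$
Call $x\in X$ *$\theta$-close* if $f(x)-f(x^*)\le\theta^p$. By (2) and (3), a gap of at most $\theta^p$ certifies this property.

**Lemma 3.2.** *Let $M=\max\{|u|,|v|\}>0$. Then $D_p(u,v)\asymp(u-v)^2M^{p-2}$, and likewise for $q$. Hence there is an integer constant $c_0\ge2$ such that $D_p(u,v)\le\theta^p$ and $M\ge c_0\theta$ imply $|u-v|\le M/2$.*

*Proof.* By homogeneity, let $M=1$. The quotient $D_p(u,v)/(u-v)^2$ is positive and continuous for $u\ne v$, and it tends to $(p-1)/2$ at $u=v=\pm1$. Compactness gives the first claim. The second follows from $(u-v)^2/M^2\lesssim(\theta/M)^p$. □

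Note that $|u-v|\le M/2$ forces $u$ and $v$ to have the same sign and to agree within a factor of $2$. Our first kind of step always makes moderate progress.

**Lemma 3.3** (Short steps). *Given $\theta>0$ and a $\theta$-close point, one can compute a $(\theta/2)$-close point in $m^{O(1)}$ iterations, and in $O(m)$ iterations if $r\ge1$.*

*Proof.* Let $x$ be $\theta$-close and put $w_a=\max\{|x_a|,\theta\}^{p-2}$. Let $d$ minimize $\langle\psi(x),d\rangle$ subject to $d\in X_0$ and $\|d\|_w^2\le\theta^p$. It is obtained by one quadratic minimization and a rescaling.

Each coordinate satisfies $w_a(x_a^*-x_a)^2\lesssim\theta^p$. If $\max\{|x_a|,|x_a^*|\}\ge c_0\theta$, this follows from (2) and Lemma 3.2. Otherwise, $w_a\asymp\theta^{p-2}$ and $|x_a^*-x_a|\lesssim\theta$.

Suppose that $x$ is not $(\theta/2)$-close. Convexity gives $\langle\psi(x),x^*-x\rangle\le-(\theta/2)^p$. Comparing $d$ with a multiple of $x^*-x$ yields
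$$-\langle\psi(x),d\rangle\gtrsim\theta^p/\sqrt m .$$
For $0<\eta\le1$, we have
$$f(x+\eta d)=f(x)+\eta\langle\psi(x),d\rangle+\sum_aD_p(x_a+\eta d_a,x_a).$$
The constraint on $d$ implies $|d_a|\le\max\{|x_a|,\theta\}$. If $r\ge1$, Lemma 3.2 therefore bounds the last sum by $O(\eta^2\|d\|_w^2)=O(\eta^2\theta^p)$. If $r<1$, a term with $|x_a|>\theta$ is $O(\eta^2w_ad_a^2)$, and any other term is $O(|\eta d_a|^p)$. The sum is then $O(m\eta^p\theta^p)$.

Take $\eta=cm^{-1/2}$ in the first case and $\eta=cm^{-3/(2r)}$ in the second, for a small constant $c$. Then $f$ decreases by $\Omega(\eta\theta^p/\sqrt m)$. We repeat this step, discarding any step that increases $f$. After $O(\sqrt m/\eta)$ repetitions the point is $(\theta/2)$-close. □

The second kind of step linearizes the law in two different ways. Arcs whose flow is already resolved use the tangent at the current point. All other arcs use a secant through the origin, taken at the much smaller scale that we hope to reach.

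Precisely, let $x$ be $\theta$-close, let $J\ge2c_0$, and put $\tau=\theta/J$ and $R=\{a:|x_a|\ge c_0\theta\}$. Define
$$\ell_a(u)=\begin{cases}\psi(x_a)+\psi'(x_a)(u-x_a),&a\in R,\\ \tau^{r-1}u,&a\notin R.\end{cases}$$
The *long step* returns the unique $x'\in X$ with $\omega':=(\ell_a(x'_a))_a\in X_0^\perp$. The slopes $w_a$ of the functions $\ell_a$ are positive, so this is one quadratic minimization.

**Lemma 3.4** (Long step). *There is a power of two $\Lambda=m^{O(1)}$ with $\Lambda\ge2c_0$, depending only on $m$ and $r$, such that the following holds. If no $|x_a^*|$ lies in the interval $(\theta/J,\theta J)$, then $\operatorname{gap}(x',\omega')\le(\Lambda\theta/J)^p$.*

*Proof.* For $a\in R$, Lemma 3.2 gives $|x_a^*|\ge c_0\theta/2\geq\theta$, and hence $|x_a^*|\ge\theta J$. Conversely, $|x_a^*|\ge\theta J\ge2c_0\theta$ implies $a\in R$. Thus $|x_a^*|\le\tau$ for $a\notin R$.

Let $e_a=\ell_a(x_a^*)-\psi(x_a^*)$. We claim that
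$$e_a^2/w_a\lesssim\tau^p\qquad\text{for all }a. \tag{4}$$
For $a\notin R$, this holds because $|e_a|\le\tau^r$ and $w_a=\tau^{r-1}$. For $a\in R$, the numbers $x_a$ and $x_a^*$ have the same sign and agree within a factor of $2$. Taylor's theorem and Lemma 3.2 give
$$|e_a|\lesssim|x_a|^{r-2}(x_a-x_a^*)^2\lesssim\theta^p/|x_a|.$$
Hence $e_a^2/w_a\lesssim\theta^{2p}/|x_a|^p\lesssim\tau^p$, which proves (4).

We have $\omega'_a-\omega_a^*=w_a(x'_a-x_a^*)+e_a$ and $\langle x'-x^*,\omega'-\omega^*\rangle=0$. The Cauchy–Schwarz inequality gives $\|x'-x^*\|_w\le\|e\|_{1/w}$, and then $\|\omega'-\omega^*\|_{1/w}\le2\|e\|_{1/w}$. By (4),
$$w_a(x'_a-x_a^*)^2\lesssim m\tau^p,\qquad(\omega'_a-\omega_a^*)^2/w_a\lesssim m\tau^p. \tag{5}$$
Let $\sigma_a=\max\{|x_a^*|,\tau\}$. Then $w_a\asymp\sigma_a^{r-1}$, so (5) implies $|x'_a|\lesssim\sqrt m\,\sigma_a$ and $|\omega'_a|\lesssim\sqrt m\,\sigma_a^r$.

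We now bound the terms of (3) by Lemma 3.2. For $a\notin R$, we have $\sigma_a=\tau$, and the two terms are $O(m^{p/2}\tau^p)$ and $O(m^{q/2}\tau^p)$.

For $a\in R$, the number $\max\{|x'_a|,|x_a^*|\}$ lies between $\sigma_a$ and $O(\sqrt m\,\sigma_a)$. Similarly, $\max\{|\omega'_a|,|\omega_a^*|\}$ lies between $\sigma_a^r$ and $O(\sqrt m\,\sigma_a^r)$. Since $\sigma_a^{p-2}\asymp w_a$ and $\sigma_a^{r(q-2)}\asymp1/w_a$, the bounds (5) show that the two terms are $O(m^{\max\{1,p/2\}}\tau^p)$ and $O(m^{\max\{1,q/2\}}\tau^p)$.

Altogether, $\operatorname{gap}(x',\omega')\lesssim m^{1+\max\{p,q\}/2}\tau^p$. □

A long step can therefore fail only near one of the $m$ unknown scales $|x_a^*|$. Doubling and halving the step length lets us pass each of them quickly.

*Proof of Theorem 3.1.* Start with the point $x\in X$ of least Euclidean norm. Comparison of norms gives $f(x)\le m^{2p}f(x^*)$. Put $\theta_0=f(x)^{1/p}$ and $\theta_k=\theta_0\Lambda^{-k}$. Set $k=0$ and $h=1$.

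While $\theta_k>\varepsilon\theta_0/m^2$, compute the long step $(x',\omega')$ from $x$ with $\theta=\theta_k$ and $J=\Lambda^{h+1}$, and proceed as follows.

1. If $\operatorname{gap}(x',\omega')\le\theta_{k+h}^p$, the step *succeeds*. Set $x\leftarrow x'$, $k\leftarrow k+h$, and $h\leftarrow2h$.
2. If the step fails and $h>1$, set $h\leftarrow h/2$.
3. If the step fails and $h=1$, apply Lemma 3.3 a total of $\log_2\Lambda$ times and set $k\leftarrow k+1$.

The number $\Lambda^h$ is maintained by squaring and taking square roots. The point $x$ is always $\theta_k$-close, so it has the required accuracy at termination. The loop runs only while $k<K$, for some $K=O(\log(m/\varepsilon))$. A value $h>1$ is first reached by a success with $h/2$. Hence every value of $h$ that is tried is a power of two not exceeding $2K$.

For $x_a^*\ne0$, let $k_a=\log_\Lambda(\theta_0/|x_a^*|)$. By Lemma 3.4, a failure at $(k,h)$ implies $|k-k_a|<h+1\le2h$ for some $a$. Charge the failure to the pair $(a,h)$.

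Between two failures with the same $h$, the index $k$ grows by at least $h/2$. For $h=1$, this is due to Step 3. For $h>1$, returning to $h$ requires a success with $h/2$. Each pair is therefore charged at most eight times.

It follows that there are $O(m\log K)$ failures and that Step 3 is executed at most $8m$ times. Each success doubles $h$, so the number of successes exceeds the number of failures by at most $O(\log K)$. Together with Lemma 3.3, this gives the stated bounds. □

**Corollary 3.5.** *In the setting of Theorem 3.1, let $\rho=\max_a\beta_a/\min_a\beta_a$. All arc flows can be approximated within $\varepsilon\|b\|_1$ in $m^{O(1)}+O(m\log\log(\rho/\varepsilon))$ iterations.*

*Proof.* By (2) and Lemma 3.2, a relative energy error $\varepsilon'\le1$ implies $\|x-x^*\|_\infty\lesssim(\varepsilon')^{1/\max\{2,p\}}\|x^*\|_p$ in the scaled coordinates. Comparison with the $b$-flow on a spanning tree gives $\|x^*\|_p\le(m\max_a\beta_a)^{1/p}\|b\|_1$. After undoing the scaling, we see that $\varepsilon'=(\varepsilon/(m\rho))^{C}$ suffices for a large constant $C$. □

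**Remark 3.6.** The proof of Theorem 3.1 works for any affine subspace $X$. It therefore bounds the number of weighted least-squares problems needed for $\ell_p$-regression, for every fixed rational $p>1$, without any condition number.

## 4. Passive Networks: Exact Decisions

We now turn approximations into exact answers and remove the roots. Consider polynomially many real numbers associated with a binary input of length $n$. We call them *accessible* if two conditions hold:

- Each is defined by a formula as in Lemma 2.3 of length $n^{O(1)}$.
- Given the input and $N$, an arithmetic machine can approximate them within $2^{-2^N}$ in $(n+N)^{O(1)}$ steps.

The rational numbers in the input are accessible.

**Lemma 4.1.** *Suppose that a root machine runs on accessible numbers for at most $T$ steps, where $T$ is given. In $(n+T+N)^{O(1)}$ steps, an arithmetic machine can determine the outcomes of all its sign tests and approximate all its values within $2^{-2^N}$.*

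*Proof.* Each value of the run is defined by an existential formula of bounded degree and length $(n+T)^{O(1)}$. By Lemma 2.3, it is zero or has absolute value in $[1/B,B]$, where $B=2^{2^{(n+T)^{O(1)}}}$. We compute $B$ by repeated squaring.

We simulate the run with errors below $1/(2B)$. This reveals all signs, and we store values that are recognized as zero exactly. Divisors and nonzero radicands are then at least $1/(2B)$ in absolute value. Hence each operation amplifies the error by at most $B^{O(1)}$. It suffices to approximate the inputs, and each root, within $\delta=2^{-2^N}B^{-CT}$ for a large constant $C$.

To approximate a $k$-th root, first locate it within a factor of $2$ by binary search on the exponent, using the numbers $2^{2^i}$. A constant number of bisections then reaches the region in which Newton's method converges quadratically. In total, this takes $O(\log\log(B/\delta))$ operations. □

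**Theorem 4.2.** *Fix a rational $r>0$. On passive networks, $s$-$t$-FlowFeasibility, $s$-$t$-MaxFlow, and ResistanceComparison belong to $\mathrm P^{\mathrm{PosSLP}}$. So does the problem of deciding whether a feasible potential-based $b$-flow exists for given rational balances $b$.*

*Proof.* For $r=k/l$, the relation $u=\psi(v)$ is expressed by $uv\ge0$ and $u^{2l}=v^{2k}$. By Theorem 2.1, each arc flow of a potential-based $b$-flow is thus defined by an existential formula of polynomial length. Corollary 3.5 and Lemma 4.1 show that these flows are accessible.

By a second application of Lemma 4.1 and by Theorem 2.2, it suffices to give a polynomial-time root machine that receives the exact flows as input. Such a machine obtains the potentials from (1), and hence also the effective resistances.

Let $(x^*,\pi^*)$ be the $s$-$t$-flow of value $1$. If $s$ and $t$ lie in different components, use the zero flow and require $\lambda=0$ below. The flow of value $\lambda$ satisfies the flow bounds if and only if
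$$\underline x_a\le\lambda x_a^*\le\overline x_a\qquad\text{for all lines }a. \tag{6}$$
Its potentials can be shifted into their bounds if and only if $\underline\pi_u-\overline\pi_v\le\psi(\lambda)(\pi_u^*-\pi_v^*)$ for all $u,v$ in a common component. Since $\psi^{-1}$ is increasing and multiplicative, this is equivalent to
$$\psi^{-1}(\underline\pi_u-\overline\pi_v)\le\lambda\,\psi^{-1}(\pi_u^*-\pi_v^*). \tag{7}$$
These are polynomially many linear inequalities in the single unknown $\lambda$. The machine can therefore compute the interval of feasible values.

For given balances $b$, check that they sum to zero on every component. Then test (6) and (7) for the potential-based $b$-flow with $\lambda=1$. □

## 5. Passive Networks: Hardness

In this section, $r>0$ is any fixed real number other than $1$. We put $\alpha=1/r$ and $\varphi=\psi^{-1}$. All lines have resistance $1$. Their orientation is irrelevant, so we call them edges.

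The difficulty is that every part of a network acts on every other part. We will encode numbers by doubly exponentially small potentials, and any linear leakage from an earlier stage would swamp them. We use a mirror symmetry to cancel this leakage exactly.

### 5.1. Square Circuits

A *square circuit* consists of layers of gates. Layer $0$ has a single gate, of value $g_0=1$. A gate $i$ in a later layer has the value
$$g_i=\sum_jc_{ij}\,g_j^2,\qquad c_{ij}\in\{-8,\dots,8\},$$
where $j$ ranges over the preceding layer. Some gates outside layer $0$ may be declared *optional*. An optional gate can be *muted*, which replaces its value by $0$. Optional gates are needed only in Section 6.

**Lemma 5.1.** *Consider a straight-line program with $v_0=1$, input bits $v_1,\dots,v_k$, and computed values $v_{k+1},\dots,v_n$. One can construct in polynomial time a square circuit with $k$ optional gates and the following property. If the $j$-th optional gate is muted exactly when $v_j=0$, the gates of the last layer have the values $\sigma(v_i\pm v_j)$ for $0\le i,j\le n$, where $\sigma$ is a positive integer.*

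*Proof.* Layer $1$ has $k+1$ gates computing $g_0^2$, of which $k$ are optional. Their values are $v_0,\dots,v_k$. Since $v_j^2=v_j$, layer $2$ can compute all $v_i\pm v_j$ with $i,j\le k$.

Suppose that a layer holds all $\sigma(v_i\pm v_j)$ with $i,j\le l$. We use the identity
$$4\sigma^2v_iv_j=\big(\sigma(v_i+v_j)\big)^2-\big(\sigma(v_i-v_j)\big)^2$$
together with $v_i=v_iv_0$. They show that each of $4\sigma^2v_0,\dots,4\sigma^2v_{l+1}$ is a signed sum of at most four squared gate values. Hence each $4\sigma^2(v_i\pm v_j)$ with $i,j\le l+1$ is a signed sum of at most eight. These sums form the next layer. □

### 5.2. A Network for a Square Circuit

Let $W_\ell$ be the number of gates in layer $\ell$, with $W_\ell=0$ beyond the last layer, and let $W=\max_\ell W_\ell$. Put $D=32W+\lceil\alpha\rceil+2$. The integer $M$ will be chosen later.

The network has nodes $s,t,o$ and a node $Z_i$ for every gate $i$. For $i\ne0$, it also has nodes $U_i^+$ and $U_i^-$. Every node $v$ has a *mirror image* $\bar v$. We set $\bar s=t$ and $\bar o=o$, while the images $\bar Z_i$ and $\bar U_i^\pm$ are additional nodes. We insert the following edges, each together with its mirror image.

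1. Join $Z_0$ to $s$ by $M+1$ edges and to $t$ by $M$ edges.
2. For $i\ne0$, join $U_i^+$ to $Z_i$ and $U_i^-$ to $\bar Z_i$ by one edge each.
3. For each gate $j$ in the layer before $i$, join $U_i^\pm$ to each of $Z_j$ and $\bar Z_j$ by $8\pm c_{ij}$ edges.
4. Add edges from $U_i^\pm$ to $o$ until $U_i^\pm$ has degree $D$. Then join $U_i^\pm$ to $s$ by $D$ edges.

For a muted gate $i$, identify $Z_i$ with $\bar Z_i$. The network is connected.

Let $\pi$ be the potentials of the potential-based $s$-$t$-flow with $\pi_s=2$ and $\pi_t=-2$. By uniqueness, they are *antisymmetric*, i.e., $\pi_{\bar v}=-\pi_v$. We write
$$\pi(Z_i)=z_i,\qquad\pi(U_i^\pm)=1+h_i^\pm .$$
In particular, $\pi_o=0$, and $z_i=0$ for every muted gate.

Let $\hat\pi$ be the antisymmetric potentials with $\hat\pi_s=2$ and all $z_i=h_i^\pm=0$. Under $\hat\pi$, every edge from Items 2–4 carries one unit of flow, and flow is conserved outside $\{s,t,Z_0,\bar Z_0\}$. We call the entries of $\pi-\hat\pi$ *deviations*. They are controlled by the usual maximum principle.

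**Lemma 5.2.** *Let $\pi,\pi'$ be potentials on a connected passive network whose induced flows are conserved outside a nonempty node set $S$. Then $\pi-\pi'$ attains its maximum and its minimum on $S$.*

*Proof.* Suppose that the set of maximizers avoids $S$. Its net outflow is zero under both potentials. However, every edge leaving it carries strictly more outward flow under $\pi$ than under $\pi'$, a contradiction. The minimum is treated in the same way. □

The node $U_i^\pm$ sees each preceding signal once as $z_j$ and once as $-z_j$. The first-order effects cancel, and a second-order effect remains because $r\neq1$. To state this precisely, define
$$\gamma_\ell=2(1+16W_{\ell+1})-\frac1D,\qquad\kappa_\ell=\frac{1-\alpha}{D\gamma_\ell}.$$
Then $0<|\kappa_\ell|\le1/2$, and $\kappa_\ell$ has the sign of $r-1$.

For the rest of this section, $O(\cdot)$ hides factors that are polynomial in $W$. They do not depend on $M$, on the depth, or on which gates are muted.

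**Lemma 5.3.** *One can choose $C\ge4$ and $M$, both polynomial in $W$, such that $0<z_0\le1/(2C)$, all deviations are at most $z_0$ in absolute value, and the following holds. Let $\ell\geq1$, and let $\zeta$ be the largest $|z_j|$ in layer $\ell-1$. Then all deviations in layer $\ell$ are $O(\zeta^2)$, and every unmuted gate $i$ of this layer satisfies*
$$\Big|z_i-\kappa_\ell\sum_jc_{ij}z_j^2\Big|\le C|\kappa_\ell|\,\zeta^3. \tag{8}$$

*Proof.* By Lemma 5.2, all deviations lie in $[-|z_0|,|z_0|]$. Suppose that $z_0\le0$. Then $Z_0$ has the smallest deviation, so its net inflow is at least that under $\hat\pi$, which is $\varphi(2)>0$. This contradicts conservation.

Hence $z_0>0$, and $Z_0$ has the largest deviation. Its net outflow along the edges from Item 3 is therefore nonnegative, which gives
$$(M+1)\,\varphi(2-z_0)\ge M\,\varphi(2+z_0).$$
It follows that $z_0\le(1+1/M)^r-1=O(1/M)$.

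Let $u_\ell$ be the largest absolute deviation in layer $\ell$, with $u_\ell=0$ beyond the last layer. Put
$$R_\ell=u_\ell(u_\ell+u_{\ell+1})+\zeta^2(u_\ell+\zeta).$$
For $|h|,|z|\le1/4$, Taylor's theorem gives
$$\begin{aligned}\varphi(1+h+z)+\varphi(1+h-z)&=2\varphi(1+h)+\alpha(\alpha-1)z^2+O\big(z^2(|h|+|z|)\big),\\ \varphi(1+h+z)-\varphi(1+h-z)&=2\alpha z+O\big(|z|(|h|+|z|)\big).\end{aligned}$$
By the first expansion, the net outflow of $U_i^\pm$ is
$$\operatorname{out}(U_i^\pm)=\alpha\Big(2Dh_i^\pm\mp z_i-(1-\alpha)\sum_j(8\pm c_{ij})z_j^2\Big)+O(R_\ell). \tag{9}$$

For an unmuted gate, the edges from Item 2 contribute $\varphi(1+h_i^-+z_i)-\varphi(1+h_i^+-z_i)$ to the net outflow of $Z_i$. The other edges at $Z_i$ form $16W_{\ell+1}$ pairs, each leading to a node of the next layer and to its mirror image. By the second expansion,
$$\operatorname{out}(Z_i)=\alpha\big(h_i^--h_i^++2(1+16W_{\ell+1})z_i\big)+O(R_\ell).$$
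Both outflows in (9) vanish. Subtracting them gives
$$D(h_i^+-h_i^-)=z_i+(1-\alpha)\sum_jc_{ij}z_j^2+O(R_\ell),$$
and therefore
$$\operatorname{out}(Z_i)=\alpha\gamma_\ell\Big(z_i-\kappa_\ell\sum_jc_{ij}z_j^2\Big)+O(R_\ell). \tag{10}$$

This outflow vanishes as well, so $z_i=O(\zeta^2+R_\ell)$. The same bound is trivial for muted gates, and by (9) it also holds for $h_i^\pm$. Consequently, $u_\ell=O(\zeta^2+z_0u_\ell)$.

For a sufficiently large polynomial $M$, the last term can be absorbed into the left-hand side. Thus $u_\ell=O(\zeta^2)$ in every layer. In particular, $u_{\ell+1}=O(u_\ell^2)$ and $R_\ell=O(\zeta^3)$. Since $1/|\kappa_\ell|$ is polynomially bounded in $W$, Equation (10) yields (8) with $C$ independent of $M$. Finally, increase $M$ until $z_0\le1/(2C)$. □

To make the error in (8) negligible, we insert $T$ layers after layer $0$, each with a single gate that squares its predecessor. This does not change any gate value. Let $L$ be the index of the last layer before the insertion, and put $\Gamma=(16W)^{2^L}$. By induction on the layers, $|g_i|+1\le\Gamma$ for all gates.

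**Lemma 5.4.** *Suppose that $2^{2^{T-1}}\ge C\,\Gamma^{2L+3}$. There are numbers $\mu_T,\dots,\mu_{T+L}$ with $0<|\mu_\ell|\le2^{-2^T}$, and $\mu_\ell=\kappa_\ell\mu_{\ell-1}^2$ for $\ell>T$, such that every gate $i$ in a layer $\ell\ge T$ satisfies*
$$|z_i/\mu_\ell-g_i|\le2^{-2^{T-1}}.$$

*Proof.* By (8), an inserted layer maps a signal $z$ to $\kappa_\ell z^2(1+\delta)$ with $|\delta|\le1/2$. The result is nonzero and at most $z^2$ in absolute value. Let $\mu_T$ be the signal in layer $T$. The bounds on all $\mu_\ell$ follow.

Let $\eta_\ell$ be the maximum of $|z_i/\mu_\ell-g_i|$ over layer $\ell$. Then $\eta_T=0$, and muted gates contribute no error. As long as $\eta_{\ell-1}\le1$, Inequality (8) gives
$$\eta_\ell\le16W\Gamma\,\eta_{\ell-1}+C\Gamma^3|\mu_{\ell-1}|\le\Gamma^2\eta_{\ell-1}+C\Gamma^32^{-2^T}.$$
By induction, $\eta_\ell\le C\Gamma^{2L+3}2^{-2^T}\le2^{-2^{T-1}}$. □

The hypothesis holds for some $T$ polynomial in $L$ and $W$, so the network has polynomial size. Define the *output node* of a gate $i$ in the last layer to be $Z_i$ if $r>1$ and $\bar Z_i$ if $r<1$. Gate values are integers. Hence, whenever $g_i\neq0$, the potential of the output node has the sign of $g_i$.

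**Remark 5.5.** The inserted layers alone form a network whose number of edges is linear in $T$. It contains two nodes whose potentials differ by a nonzero amount of at most $2^{-2^T}$. Exponentially many digits can thus be needed to compare two potentials, even if all lines are identical.

### 5.3. The Reductions

**Theorem 5.6.** *Fix a real $r>0$ with $r\ne1$. PosSLP has polynomial-time many-one reductions to the following problems on simple passive networks with all $\beta_a=1$:*

1. *$s$-$t$-FlowFeasibility;*
2. *$s$-$t$-MaxFlow, even on feasible instances whose maximum value is either $0$ or at least $1$;*
3. *ResistanceComparison.*

*Proof.* Replace the last value $N$ of the given program by $v=2N-1$. Then $v\neq0$, and $v>0$ if and only if $N>0$. Build the network for the circuit of Lemma 5.1 with $k=0$. Let $Z$ be the output node of the gate with value $2\sigma v$. Restrict all potentials to $[-2,2]$, and choose flow bounds that are too large to be attained.

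(1) Fix $\pi_s=2$ and $\pi_t=-2$, and require $\pi_Z\ge0$. The instance is feasible if and only if $v>0$.

(2) Instead, fix $\pi_o=0$ and require $\pi_Z\ge0$. The feasible potentials are the multiples $\nu\pi$ of the potentials studied above with $|\nu|\le1$ and $\nu v\ge0$. If $v<0$, the maximum flow value is $0$. If $v>0$, it is attained at $\nu=1$. For large $M$, the edges from $s$ to $Z_0$ alone then carry at least $2^\alpha$ units.

(3) Let $i$ and $i'$ be the gates of the last layer $\ell=T+L$ with values $\sigma(v+1)$ and $\sigma(v-1)$. Obtain $G_1$ by identifying $Z_i$ with $\bar Z_i$, and $G_2$ by identifying $Z_{i'}$ with $\bar Z_{i'}$.

Let $E$, $E_1$, and $E_2$ be the minima of $\sum_{\{u,u'\}}|\pi_u-\pi_{u'}|^q/q$, summed over the edges of the original network, of $G_1$, and of $G_2$, subject to $\pi_s=2$ and $\pi_t=-2$. The partial derivatives of this function are the net outflows, so each minimum is attained by the potential-based flow. Summing flow times potential drop over all edges gives
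$$qE_k=4\,\big(4/\beta_{st}(G_k)\big)^\alpha,\qquad k=1,2 .$$
It therefore suffices to show that $E_1-E_2$ has the sign of $v$.

For $w$ between $0$ and $z_i$, let $\pi^w$ be the minimizer in the original network under the additional constraints $\pi(Z_i)=w$ and $\pi(\bar Z_i)=-w$. Let $\Phi(w)$ be the minimum. All these minimizers are unique and hence antisymmetric, as is the one for $G_1$. Thus $\Phi(z_i)=E$ and $\Phi(0)=E_1$. Moreover, $\Phi'(w)$ is twice the net outflow of $Z_i$ under $\pi^w$.

Let $\zeta$ be as in Lemma 5.3. By Lemma 5.2, $\|\pi^w-\pi\|_\infty\le|z_i|=O(\zeta^2)$. Under $\pi^w$, the deviations in layer $\ell$ are therefore still $O(\zeta^2)$, and $\sum_jc_{ij}z_j^2$ changes by $O(\zeta^3)$. The derivation of (10) used conservation only at $U_i^\pm$, so it applies to $\pi^w$. Together with (8), it gives
$$\Phi'(w)=2\alpha\gamma_\ell(w-z_i)+O(\zeta^3).$$
Integration yields $E_1-E=\alpha\gamma_\ell z_i^2+O(\zeta^5)$. The same holds for $E_2$ and $i'$.

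We have $\zeta\le\Gamma|\mu_{\ell-1}|$ and $g_i^2-g_{i'}^2=4\sigma^2v$. Lemma 5.4 now gives
$$\frac{E_1-E_2}{\alpha\gamma_\ell\,\mu_\ell^2}=4\sigma^2v+O\big(\Gamma^5\,2^{-2^{T-1}}\big).$$
For a sufficiently large polynomial $T$, the error is less than $1$, as required.

Finally, subdivide every edge once to make the graphs simple. This preserves the potentials at the original nodes, multiplies all flows by $2^{-\alpha}$, and doubles all effective resistances. □

Theorems 4.2 and 5.6 together classify the passive case.

**Corollary 5.7.** *Fix a rational $r>0$ with $r\ne1$. On passive networks, each of the three problems of Section 2.3 is polynomial-time Turing equivalent to PosSLP. In particular, each belongs to $\mathrm P$ if and only if PosSLP does.*

## 6. Active Networks

A switch between a node and its mirror image preserves the symmetry of the network in both of its states. This lets us feed nondeterministic bits into the construction.

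**Theorem 6.1.** *Fix a rational $r>0$ with $r\ne1$. On networks with switches, $s$-$t$-FlowFeasibility and $s$-$t$-MaxFlow are complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ under polynomial-time many-one reductions. This holds even if all lines have resistance $1$.*

*Proof.* For membership, guess the states of the switches. Delete those that are off and contract those that are on. If this identifies $s$ with $t$, all lines carry zero flow and the potentials are constant on each component. The remaining conditions then form a rational linear program.

Otherwise, the line flows are $\lambda x^*$ as in the proof of Theorem 4.2, and the bounds on lines and nodes are given by (6) and (7). It remains to route flow through the switches that are on. Suppose that this is possible for some $\lambda$. By pushing flow around cycles, we may assume that the switches whose flow lies strictly between its bounds form a forest.

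Guess this forest and the bound attained on each other switch that is on. Conservation determines the flows on the forest as affine functions of $\lambda$. All remaining conditions, including $\lambda\ge\lambda_0$, are linear in $\lambda$. They can be tested as in Theorem 4.2.

For hardness, consider a nondeterministic polynomial-time machine with a PosSLP oracle, and fix its input. Let a bit string $y$ of polynomial length encode its choices, its queries, and claimed answers $a_j\in\{0,1\}$. We pad the queries to a fixed number and length. Each instruction of a query is encoded by indicator bits for its two operands and its operation.

A Boolean circuit checks that $y$ is well formed and describes an accepting run, given the claimed answers. By arithmetization, a straight-line program with inputs $y$ computes the result $\chi(y)\in\{0,1\}$. Such a program can also compute the value $N_j(y)$ of query $j$: it selects each operand and each operation by a sum weighted with the indicator bits. The machine accepts if and only if, for some $y$, all the odd integers
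$$2\chi(y)-1\qquad\text{and}\qquad(2a_j-1)\big(2N_j(y)-1\big) \tag{11}$$
are positive.

Apply Lemma 5.1 to this program and build the network of Section 5.2. For every optional gate $i$, place a switch between $Z_i$ and $\bar Z_i$. Turning it on mutes the gate. The parameters $M$ and $T$ do not depend on which gates are muted.

For each number $v$ in (11), the last layer has a gate of value $2\sigma v$. Require a nonnegative potential at its output node. Fix $\pi_s=2$ and $\pi_t=-2$, and choose all other bounds so that they are not restrictive. By Lemma 5.4, a setting of the switches is feasible if and only if all numbers in (11) are positive for the corresponding $y$.

Every feasible flow in this instance has positive value. Taking $\lambda_0=0$ therefore gives the reduction to $s$-$t$-MaxFlow. □

**Corollary 6.2.** *For fixed rational $r>0$ with $r\ne1$, $s$-$t$-FlowFeasibility with switches belongs to $\mathrm{NP}$ if and only if PosSLP does.*

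*Proof.* One direction follows from Theorem 6.1. For the other, an integer $N$ is not positive exactly when $1-N$ is positive. Hence $\mathrm{PosSLP}\in\mathrm{NP}$ implies $\mathrm{PosSLP}\in\mathrm{NP}\cap\mathrm{coNP}$, and then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. □

## 7. Conclusions

For every fixed rational order other than $1$, exact feasibility is equivalent to PosSLP in passive networks and complete for $\mathrm{NP}^{\mathrm{PosSLP}}$ in active ones. The upper bounds rely on the fact that the singularity of the power law obstructs fast convergence at no more than $m$ scales. The lower bounds rely on the symmetry of the law and on its nonzero curvature.

Several questions remain. Our hard instances have large degrees and need not be planar. Does PosSLP-hardness persist on planar networks? Is it already PosSLP-hard to compare a single effective resistance with a rational number? Finally, can the doubly logarithmic dependence on the accuracy in Theorem 3.1 be combined with a sublinear dependence on $m$?
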